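# A Cube-Root Law for Redundant Clusters in the Latent Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the Latent Block Model (LBM) is fitted with too many clusters, one may hope that the redundant ones will shrink and disappear. This paper determines how long the standard Gibbs sampler keeps them, in the worst case over starting partitions that refine the true one. The data form an $n\times d$ categorical table, with $n^{c_0}\le d\le n$, drawn from a fixed LBM with positive parameters and distinct classes. A cluster counts as lost when its proportion falls below a small fixed threshold. If only one of the two numbers of clusters is too large, the time is polynomial. With one extra row cluster and one extra column cluster, its logarithm is of order $d^{3/2}/n^{1/2}$, up to $O(\log n)$, for all fixed Dirichlet hyperparameters. The upper bound allows any fixed number of extra clusters. The lower bound holds with a probability that approaches one as the threshold decreases. Thus the time is polynomial exactly when $d^3=O(n\log^2 n)$, and it is exponential for square tables. For $n^{1/3}\ll d\le n^{1-c_0}$, the same construction also traps SEM-Gibbs, VEM and V-Bayes.

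**Key-words:** Co-clustering, Gibbs Sampling, Stochastic EM, Empty Clusters, Model Selection, Metastability.

## 1 Introduction

The LBM (Govaert and Nadif, 2008) summarises a table by a partition of its rows and a partition of its columns. Choosing the two numbers of clusters is costly, since the model is usually refitted for every candidate pair. Keribin, Brault, Celeux and Govaert (2013) examined a tempting shortcut: start with too many clusters and keep those that the algorithm does not empty. In their simulations, SEM-Gibbs followed by VEM almost never gave the right pair in this way. They also proposed a Gibbs sampler whose prior is calibrated to keep clusters alive. Both points lead to the same question. Does a cluster that survives a long run reflect structure in the data?

For ordinary mixtures, the shortcut goes back to Celeux and Diebolt (1985), and Rousseau and Mengersen (2011) described when the posterior empties extra components. Diffusion limits of mixture samplers were obtained by Kamatani (2011) with known components, and by Ascolani et al. (2025) under the prior. For the LBM, Mariadassou and Matias (2015) and Brault et al. (2020) treat the labels and the estimators when the order is known. Yang et al. (2026) select the order of bipartite block models by cross-validation. Zhuo and Gao (2021) prove rapid mixing of a well initialised sampler for stochastic block models of known order. We know of no earlier bound on the lifetime of redundant co-clusters.

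We show that the answer depends on the shape of the table, through the single quantity
$$B=\frac{\min(n,d)^{3/2}}{\max(n,d)^{1/2}}.$$
A redundant row cluster and a redundant column cluster can sustain each other by fitting noise. In the worst case they do so for $e^{\Theta(B)}$ iterations, up to polynomial factors.

Section 2 defines the model and the lifetime of redundant clusters. Section 3 states the bounds, and Section 4 applies them to model selection. A discussion follows, and the proofs of the theorems are in the appendices.

**Notation.** The letters $c,C$ denote positive constants that do not depend on $n,d$ and may change from line to line. We write $n\wedge d=\min(n,d)$. *Classes* are the true groups and *clusters* are the fitted ones.

## 2 Model definition and redundant clusters

In the LBM of order $(g,m)$, the row labels $z_i$ and column labels $w_j$ are independent with distributions $\pi$ and $\rho$. Given the labels, the cells $y_{ij}\in\{1,\dots,r\}$ are independent with distributions $\alpha_{z_iw_j}$. Let $\theta=(\pi,\rho,\alpha)$, and let $\hat\theta(z,w)$ consist of the cluster proportions and block frequencies. The priors are independent: $\mathcal D(a,\dots,a)$ for $\pi$ and $\rho$, and $\mathcal D(b,\dots,b)$ for each $\alpha_{k\ell}$. The posterior of $(z,w,\theta)$ is denoted by $\mu$.

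**One iteration of the Gibbs sampler**

1. Draw $\theta^t$ given $(y,z^t,w^t)$.
2. Draw $z^{t+1}$ given $(y,w^t,\theta^t)$.
3. Draw $w^{t+1}$ given $(y,z^{t+1},\theta^t)$.

SEM-Gibbs replaces step 1 by $\theta^t=\hat\theta(z^t,w^t)$. VEM also replaces the simulated labels by their conditional probabilities. V-Bayes is VEM with the posterior mode in step 1. Keribin et al. (2013) give the formulas.

The data and the true labels $(z^*,w^*)$ come from a parameter $\theta^*$ of order $(g^*,m^*)$. We assume the following throughout.

- $H_1$: all entries of $\theta^*$ are positive, the rows of $\alpha^*$ are pairwise distinct, and so are its columns.
- $H_2$: $n\to\infty$ and $n^{c_0}\le d\le n^{1/c_0}$ for some $c_0>0$.
- $H_3$: $\theta^*$, $g\ge g^*$, $m\ge m^*$ and $a,b>0$ are fixed. So is a threshold $\varepsilon>0$, which is small enough in terms of $(\theta^*,g,m)$.

Assign to each cluster a *parent* class, in such a way that every class is a parent. The labels $(z,w)$ form a *refinement* if each cluster is contained in its parent. Let $\mathcal A$ be the set of refinements in which all row clusters have at least $\varepsilon n$ elements and all column clusters at least $\varepsilon d$. For a start in $\mathcal A$, the *lifetime* is
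$$\tau=\inf\{t\ge1:(z^t,w^t)\notin\mathcal A\}.$$
By Lemma 1 below, with high probability an exit before time $e^{c(n\wedge d)}$ can only be caused by a cluster falling below the threshold. We write $\mathbf P$ for the law of the algorithm given the data.

## 3 Model estimation with too many clusters

### 3.1 The Gibbs sampler

**Theorem 1 (Upper bound).** *Let $T=n^C$ if exactly one of the inequalities $g>g^*$, $m>m^*$ holds, and $T=n^Ce^{CB}$ if both hold. For $C$ large enough, with probability tending to one, $\mathbf P(\tau>T)\le 1/n$ from every start in $\mathcal A$.*

*Proof.* See Appendix B.

**Theorem 2 (Matching lower bound).** *Let $(g,m)=(g^*+1,m^*+1)$ and $\beta>0$, and let $\varepsilon$ be small enough in terms of $(\theta^*,\beta)$. For large $n$, with probability at least $1-\beta$, there is a set $\mathcal S\subset\mathcal A$ with $\mu(\mathcal S)\ge n^{-C}\mu(\mathcal A)>0$ such that, from every start in $\mathcal S$,*
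$$\mathbf P\big(\tau>n^{-C}e^{cB}\big)\ge1-2/n .$$

*Proof.* See Appendix C.

These results call for three comments.

(i) The exponent has a simple origin. Let $d\le n$. A column split adapted to the noise can raise the variance of the standardised row sums by about $(d/n)^{1/2}$. Two row clusters at distance $\vartheta\approx(d/n)^{1/4}$ explain this excess. Given the mean and the variance, their proportions first appear in the third moment, which has order $\vartheta^3$. The information about the proportions is therefore $n\vartheta^6=B$.

(ii) The traps carry an inverse polynomial share of the posterior mass of $\mathcal A$. They are not an artefact of very improbable starting values.

(iii) No fixed choice of $a$ and $b$ changes the order of the exponent.

### 3.2 SEM-Gibbs, VEM and V-Bayes

**Theorem 3 (Traps for the other algorithms).** *In the setting of Theorem 2, assume that $d^3/n\to\infty$ and $d\le n^{1-c_0}$. For large $n$, with probability at least $1-\beta$, there is a start in $\mathcal A$ with the following properties.*

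- *For SEM-Gibbs, $\mathbf P\big(\tau>\exp\{c\min(B,\sqrt{n/d})\}\big)=1-o(1)$.*
- *For VEM and V-Bayes, all estimated proportions exceed $\varepsilon$ at every iteration.*

*Proof.* See Appendix D.

## 4 Model selection in a single run

The *pruned sampler* suppresses, before each Gibbs iteration, every cluster that is below the threshold. Each displaced row or column joins the remaining cluster that gives it the highest likelihood. Only cells in the remaining clusters of the other dimension are used, with the block frequencies as parameters. The sampler then continues at the reduced order.

**Corollary 1.**

(a) *Suppose that exactly one of $g,m$ is too large, or that $(n\wedge d)/\max(n,d)\to0$. With probability tending to one, from any refinement, the pruned sampler reaches the true partitions within $(g+m)T$ iterations and keeps them for $e^{c(n\wedge d)}$ iterations. In particular, it selects $(g^*,m^*)$ in polynomial time if $B=O(\log n)$.*

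(b) *Suppose that both are too large and $B/\log n\to\infty$. With the probability and for the thresholds of Theorem 2, there is a refinement from which both numbers of clusters are still too large after $e^{cB}$ iterations, with $\mathbf P$-probability $1-o(1)$.*

(c) *For every shape allowed by $H_2$, two successive polynomial runs recover the true partitions from any refinement, with probability tending to one. The first run uses only the first $\lceil d\wedge n^{1/4}\rceil$ columns. The second uses the whole table, the recovered row labels and the original column labels.*

*Proof.* For small $\varepsilon$, each class keeps a cluster at each pruning. Omitting at most $m\varepsilon d$ columns or $g\varepsilon n$ rows preserves a fixed fraction of the likelihood margins in the proof of Lemma 1. Hence pruning preserves refinements. Part (a) follows from Lemma 1 and at most $g+m$ applications of Theorem 1, since $\log T=o(n\wedge d)$. For (b), take a start from Theorem 2 and leave the other clusters empty. For (c), apply (a) twice. ∎

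Under the identifiability conditions of Keribin et al. (2013), some level has distinct expected frequencies across the row classes, and likewise across the column classes. By Hoeffding's inequality, a refinement is then obtained with high probability by sorting the corresponding counts and cutting at the $g-1$ and $m-1$ largest gaps, in the manner of Brault and Channarond (2016).

## 5 Discussion

Oversizing one dimension costs polynomial time for every shape covered by $H_2$. Oversizing both is safe in the worst case only when the short side of the table is at most about the cube root of the long side. Beyond that point, survival over a long run does not certify a cluster, and discarding columns can improve the worst-case time.

The results are asymptotic and concern the worst start. We do not prove that random starts fall into the traps, and we prove no upper bound for SEM-Gibbs. These are natural next questions.

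# Appendices

## A Preliminaries

### A.1 Stability of the true classes

Call $\theta$ *regular* if all its proportions are at least $\varepsilon^3/8$ and each $\alpha_{k\ell}$ is within $\eta_0$ of the true parameter of its parent block. Here $\eta_0$ is a small constant depending on $\theta^*$.

**Lemma 1.** *The following statements hold with probability tending to one.*

1. *$\hat\theta(z,w)$ is regular for all $(z,w)\in\mathcal A$.*
2. *Starting from a refinement and a regular $\theta$, step 2 or step 3 returns a refinement with probability at least $1-e^{-c(n\wedge d)}$.*
3. *The same bound holds for a whole Gibbs or SEM-Gibbs iteration started in $\mathcal A$.*

*Proof.* Hoeffding's inequality and a union bound over $2^{n+d}$ subtables show that all block frequencies of all elements of $\mathcal A$ are within $C(n\wedge d)^{-1/2}$ of the truth.

By $H_1$ and Hoeffding's inequality, under $(\alpha^*,w^*)$ the loglikelihood of every row in its own class exceeds that in any other class by $c_1d$, where $c_1$ depends only on $\theta^*$. Replacing $\alpha^*$ by a regular parameter changes this margin by at most $C\eta_0d$. The same holds for columns.

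Finally, a Beta variable whose parameters sum to $M$ deviates from its mean by $u$ with probability at most $2e^{-2Mu^2}$ (Marchal and Arbel, 2017). So step 1 returns a regular parameter with the required probability. ∎

### A.2 Local coordinates

Fix a row class with $N$ rows, and column labels $w$ refining $w^*$ with cluster sizes $d_\ell\ge cd$. Let $\xi_{ij}\in\mathbb R^{r-1}$ be the indicator vector of $y_{ij}$, centred and orthonormalised under its true law. We take its first coordinate to be the standardised indicator of level 1. Define $X_i=(X_{i\ell})_\ell$ by
$$X_{i\ell}=d_\ell^{-1/2}\sum_{j:w_j=\ell}\xi_{ij}.$$
Write $E$ for expectation under the true law of a row, and $P_N$ for the average over the class. The vector $X$ is sub-Gaussian, uniformly in $w$.

Describe a cluster $k$ of this class by its relative proportion $p_k$ and by the mean $x_k$ of $X$ under $(\alpha_{k\ell})_\ell$. Its density with respect to the true law of a row is $L_{x_k}$, where
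$$L_x=\prod_j\big(1+d_{w_j}^{-1/2}\langle x_{w_j},\xi_j\rangle\big)=1+H_1(x)+H_2(x)+\cdots .$$
Here $H_j$ is homogeneous of degree $j$ in $x$. The $H_j$ are centred, and terms of different degrees are orthogonal under $E$. Set
$$\bar L=\sum_kp_kL_{x_k},\qquad \psi_k=p_kL_{x_k}/\bar L,\qquad \vartheta=\max_k|x_k|.$$

Every function of one cell is affine in $\xi$. Hence $\log L_x$ is affine in $X$, and $H_j$ is a polynomial in $X$. Expanding the logarithm gives $\log L_x=\langle x,X\rangle-|x|^2/2$ plus an affine function of $X$. For bounded $x$, the coefficients of this function and their derivatives of each fixed order are $O(d^{-1/2})$.

Let $\bar L^{(t)}=\sum_kp_kL_{tx_k}$. The log-sum-exp function has bounded derivatives of each positive order. Therefore, for bounded $\vartheta$, $t\in[0,1]$ and $j\ge1$,
$$|\partial_t^j\log\bar L^{(t)}|\le C_j\vartheta^j(1+|X|)^j,\qquad |\psi_k-p_k|\le C\vartheta(1+|X|). \tag{1}$$
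The EM update within the class is $\tilde p_k=P_N\psi_k$ and $\tilde x_k=P_N(\psi_kX)/\tilde p_k$.

We also use
$$U_+(q)=\sqrt{\frac{1-q}q},\qquad U_-(q)=-\sqrt{\frac q{1-q}},\qquad s(q)=\frac{1-2q}{\sqrt{q(1-q)}}.$$
A variable equal to $U_+$ with probability $q$, and to $U_-$ otherwise, has mean 0, variance 1 and third moment $s(q)$. The function $s$ is decreasing.

## B Proof of Theorem 1

We bound the loss of likelihood needed to make a cluster small. We then turn this into a spectral estimate, following the path method of Holley and Stroock (1988).

**Lemma 2.** *Let $g>g^*$. Put $H=C$ if $m=m^*$. Otherwise assume $d\le n$ and put $H=C(1+B)$. With probability tending to one, every $(z,w)\in\mathcal A$ admits a connected set $\Gamma$ of regular parameters such that:*

- *$\Gamma$ contains $\hat\theta=\hat\theta(z,w)$;*
- *$p(y,w;\theta)\ge e^{-H}p(y,w;\hat\theta)$ for all $\theta\in\Gamma$;*
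- *for some $\theta'\in\Gamma$, row labels $z'$ drawn given $(y,w,\theta')$ satisfy $(z',w)\in\mathcal A$ with probability at most $1/2$.*

*Proof.* Choose a row class with at least two clusters, and vary only its coordinates $(p,x)$. By Lemma 1, $\log p(y,w;\theta)$ equals $\mathcal L(p,x)=NP_N\log\bar L$ up to a constant and an error $o(1)$. By Markov's inequality, any point at which some $\tilde p_k\le\varepsilon/2$ can serve as $\theta'$.

Let $M=\log n$ if $m=m^*$, and $M=d$ otherwise. Put $\delta=(M/N)^{1/2}\le C$. It suffices to bound the loss by $C(1+N\delta^3)$.

All deviation bounds below are Bernstein's inequality at level $e^{-CM}$. This level allows a union bound over $w$ and over a parameter grid of polynomial size. The functions involved have polynomial Lipschitz constants, so leaving the grid adds at most 1 to each sum. In particular, $P_N|X|^2\le C_1$ and $|P_NX|\le C\delta$.

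If $\delta$ exceeds a small constant, move linearly to $x=0$ and $p_1=\varepsilon/8$. By (1), the loss is at most $CN\le C'N\delta^3$. We may therefore assume that $\delta$ is small.

*Step 1: climbing to a fixed point.* The compact convex set
$$\mathcal R=\{p_k\ge\varepsilon/2,\ |x_k|^2\le2C_1/\varepsilon\text{ for all }k\}$$
contains the starting point. Take the connected component of that point in $\mathcal R\cap\{\mathcal L\ge\mathcal L(\hat\theta)\}$, and maximise $\mathcal L$ over it.

If some $\tilde p_k\le\varepsilon/2$ at the maximiser, we are done. Otherwise its EM update lies in $\mathcal R$, by the Cauchy–Schwarz inequality. The EM auxiliary function is concave in $(p,x)$, with the update as its unique maximiser. Unless the update coincides with the point, $\mathcal L$ is thus strictly larger along the segment joining them, which is impossible. So the maximiser is a fixed point.

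*Step 2: fixed points satisfy $\vartheta^2\le C\delta$.* We use a discrete analogue of the Stein identity that Xu et al. (2024) applied to Gaussian mixtures. Let $h=\partial_t\log\bar L^{(t)}|_{t=1}$. Let $E_j$ integrate out cell $j$, and put $\Delta_j=\mathrm{Id}-E_j$. The product form of $L_x$ gives $h=\sum_j\Delta_j\bar L/\bar L$. Hence
$$-Eh=\sum_jE\,\frac{(\Delta_j\bar L)^2}{\bar L\,E_j\bar L}.$$
Put $Z=\sum_\ell d_\ell^{-1}\sum_{j\ne j',\,w_j=w_{j'}=\ell}\langle\xi_j,\xi_{j'}\rangle$. Then
$$\sum_j\Delta_jZ=2Z,\qquad \sum_j(\Delta_jZ)^2\le C(1+|X|)^2,\qquad E(L_xZ)\ge|x|^2/2.$$
Since $\bar L\,E_j\bar L\le Ce^{C|X|}$, the Cauchy–Schwarz inequality gives
$$c\vartheta^2\le2E(\bar LZ)=\sum_jE(\Delta_j\bar L\,\Delta_jZ)\le C(-Eh)^{1/2}.$$
By (1), $|h|\le C(|\bar x|+\vartheta^2)(1+|X|)^2$, where $\bar x=\sum_kp_kx_k$. At a fixed point, $P_Nh=0$ and $\bar x=P_NX$. Bernstein's inequality now yields $c\vartheta^4\le C(\delta+\vartheta^2)\delta$, which proves the claim.

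*Step 3: varying the skewness.* Label two of the clusters $+$ and $-$, and write
$$p_+=p_0q,\qquad p_-=p_0(1-q),\qquad x_\pm=x_0+U_\pm(q)u.$$
Let $q$ range over $[\varepsilon/8,1-\varepsilon/8]$, with everything else fixed. All the $x_k$ remain $O(\delta^{1/2})$. The first two moments of the mixing distribution are constant, and its third moment is affine in $s(q)$.

Let $R_q$ be $\log\bar L$ minus the interpolation, affine in $s(q)$, of its values at the two ends of the interval. The Taylor coefficients of $\log\bar L^{(t)}$ of order at most 3 are affine in $s(q)$, so they cancel in $R_q$. By (1),
$$|R_q|\le C\min\{\delta(1+|X|)^2,\ \delta^2(1+|X|)^4\}. \tag{2}$$

The expectation is smaller still. Put $\bar H_j=\sum_kp_kH_j(x_k)$, and expand $E\log\bar L^{(t)}$ to order 5. By centring and orthogonality, the only surviving term that involves some $\bar H_j$ with $j\ge3$ is $E(\bar H_1^2\bar H_3)$. This term is affine in $s(q)$. So (1) with $j=6$ gives $|ER_q|\le C\delta^3$.

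By (2), $E|R_q|^j\le j!\,C^j\delta^4\delta^{j-2}$ for all $j\ge2$. Bernstein's inequality gives
$$N|P_NR_q|\le C\big(N\delta^3+\delta^2\sqrt{NM}+\delta M+1\big)\le C(1+N\delta^3).$$
Thus $\mathcal L$ is affine in $s(q)$ up to this error. Move $q$ to an end of the interval in a direction in which the affine function does not decrease. At that end, one proportion is at most $\varepsilon/8$, and by (1) its update is at most $\varepsilon/2$. ∎

**A Poincaré inequality.** Let $\Pi_z,\Pi_w,\Pi_\theta$ be the orthogonal projections of $L^2(\mu)$ that integrate out the indicated variable given the other two. We claim that, in the setting of Lemma 2, every function $f(z,w)$ supported on $\mathcal A$ satisfies
$$\|f\|^2\le n^Ce^H\|f-\Pi_zf\|^2. \tag{3}$$

It suffices to argue conditionally on $w$, which we drop from the notation. Put $F=\Pi_zf$ and
$$\mathcal V(\theta)=\sum_z\mu(z,\theta)\big(f(z)-F(\theta)\big)^2,\qquad \mathcal E=\int\mathcal V(\theta)\,d\theta .$$
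Near the regular set, moving $\theta$ by at most $c/(nd)$ changes every $\mu(z,\theta)$ by a factor at most 2. Call such parameters neighbours. Since $F(\theta)$ minimises the sum of squares, neighbours satisfy
$$\mathcal V(\theta_1)+\mu(\theta_1)\big(F(\theta_1)-F(\theta_2)\big)^2\le2\mathcal V(\theta_2).$$
Integrating over $\theta_2$ gives $\mathcal V\le n^C\mathcal E$ on the regular set.

Join $\hat\theta$ to $\theta'$ by a shortest chain of neighbours in $\Gamma$. By a packing bound, it has at most $n^C$ points. Along it, $\mu(\theta)\ge ce^{-H}\mu(\hat\theta)$. At $\theta'$ the function $f$ vanishes with conditional probability at least $1/2$, so $\mu(\theta')F(\theta')^2\le\mathcal V(\theta')$. Summing the increments of $F$ along the chain gives
$$\sum_z\mu(z,\hat\theta)f(z)^2=\mathcal V(\hat\theta)+\mu(\hat\theta)F(\hat\theta)^2\le n^Ce^H\mathcal E .$$
Finally, $\mu(z)\le C\mu(z,\hat\theta(z,w))$, because $\hat\theta(z,w)$ maximises the complete likelihood and the prior density is bounded below there. Summing over the at most $n^C$ values of $\hat\theta$ proves (3).

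**End of the proof.** The transition operator of the labels is $\mathcal T=\Pi_\theta\Pi_z\Pi_w$. By Pythagoras' theorem,
$$\|f\|^2-\|\mathcal Tf\|^2\ge\|f-\Pi_wf\|^2+\|\Pi_wf-\Pi_z\Pi_wf\|^2\ge\tfrac12\max\{\|f-\Pi_wf\|^2,\|f-\Pi_zf\|^2\}.$$
In every case of the theorem, either (3) or its transpose applies. The operator killed outside $\mathcal A$ therefore has norm at most $1-n^{-C}e^{-H}$. Every start has posterior mass at least $e^{-Cnd}$, so
$$\mathbf P(\tau>t)\le e^{Cnd}(1-n^{-C}e^{-H})^t .\qquad∎$$

## C Proof of Theorem 2

We plant a real split that is statistically invisible, and prove that the sampler keeps it. This is quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). Second moment bounds for sparse spikes appear in Banks et al. (2018), and free energy wells for them in Ben Arous et al. (2020). The additional difficulty here is to control the row proportions, whose barrier $B$ can be much smaller than the entropy of the column labels.

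Assume $d\le n$; the argument is the same after transposition. The constants $C_*$ depend only on $\theta^*$. We choose small constants $\eta,\kappa,\sigma$ in this order, and $c,C$ may depend on them. The *coarse labels* of $(z,w)$ are the parents of its labels. We only consider coarse labels whose class sizes are at least half their expectations under $\theta^*$.

### C.1 An invisible split

Let the two classes to be split be numbered 1, with $N$ rows and $D$ columns. In this appendix, $\xi_{ij}$ denotes only the first coordinate. Put
$$\Lambda=\log(1/\sigma),\qquad K=\sigma D,\qquad \lambda=\Big(\frac{5\Lambda K}{2N}\Big)^{1/2},\qquad\gamma=(\lambda/K)^{1/2}.$$
Then $\lambda\le C_*\sqrt{\sigma\Lambda}$ is small, $\gamma\to0$, and $N\lambda^3\asymp B$.

Define a law $Q$ as follows. Draw $(z^*,w^*)$ as under $\theta^*$. Give the rows of class 1 independent uniform signs $U_i$. Put each column of class 1 in a set $S$ independently with probability $\sigma$, and let $v_j=1_S(j)-\sigma$. Multiply the true cell probabilities in block $(1,1)$ by $1+\gamma U_iv_j\xi_{ij}$.

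The density of $Q$ is the complete likelihood at a parameter $\theta^\circ$ of order $(g^*+1,m^*+1)$, which depends on $(N,D)$.

**Lemma 3.** *For small $\sigma$ and large $n$, the laws of $(y,z^*,w^*)$ under $Q$ and under $\theta^*$ are within $\beta/2$ in total variation.*

*Proof.* Condition on $(z^*,w^*)$. Given $S$, the likelihood ratio $M_S$ is a product of $N$ independent copies of $L=(L_x+L_{-x})/2$, where $|x|^2=\gamma^2|v|^2$. With probability tending to one, $|x|^2\le\lambda$.

For two sets $S,S'$, put $R=\langle v,v'\rangle/K$. Direct computation gives
$$E(M_SM_{S'})\le\cosh(\lambda R)^N\le\exp(1.25\,\Lambda KR^2).$$
By (1), $|\log L|+|L-1|\le C_*\lambda e^{C_*|X|}$. Hence $E(L\log^2L)\le C_*\lambda^2$, and
$$E(L\log L)\le\tfrac12E(L-1)^2+\tfrac12E|L-1|^3\le\lambda^2/4+C_*\lambda^3.$$
By Chebyshev's inequality, $\log M_S\le0.26\,N\lambda^2=0.65\,\Lambda K$ with $Q$-probability tending to one.

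Let $\tilde M$ be the average over $S$ of $M_S$ restricted to this event. Then $E\tilde M\to1$ and $E\tilde M^2\le E_{S,S'}\,e^Y$, where $S,S'$ are independent and
$$Y=\Lambda K\min(1.25R^2,\ 0.65).$$

The variables $v_jv_j'$ are centred, bounded by 1, and have variance at most $\sigma^2$. Bennett's inequality gives $P(|R|\ge u)\le2e^{-KI(u)}$, where
$$I(u)=(\sigma+u)\log(1+u/\sigma)-u.$$
The function $I$ increases and $I(u)/u^2$ decreases. So the ratio $\Lambda\min(1.25u^2,0.65)/I(u)$ is largest at $u=\sqrt{0.52}$. As $\sigma\to0$, its value there tends to $0.65/\sqrt{0.52}<0.91$.

Thus $P(Y>t)\le2e^{-t/0.91}$, and the variables $e^Y$ are uniformly integrable. Since $EY\le1.25\,\sigma\Lambda$, the expectation of $e^Y$ tends to 1 as $\sigma\to0$, uniformly in $n$. Hence $E(\tilde M-1)^2$ is as small as we wish, and the lemma follows. ∎

### C.2 A statistic conserved by the sampler

Condition on the coarse labels. Under any $\theta$ of order $(g^*+1,m^*+1)$, the array $(\xi_{ij})$ on block $(1,1)$ has the following description. The rows carry independent variables $U_i$, equal to $U_+(q)$ with probability $q$ and to $U_-(q)$ otherwise. The columns belong to $S$ independently with some probability $\sigma'$. Given these labels,
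$$E_\theta\,\xi_{ij}=\gamma(\chi_l+\phi_lU_i),\qquad l=1_S(j).$$
Call $(q-\frac12,\ \sigma'/\sigma-1,\ \chi_0,\ \chi_1,\ \phi_0,\ \phi_1-1)$ the *coordinates* of $\theta$. Let $\mathcal O_\eta$ be the set where they are all at most $\eta$ in absolute value. Thus $\theta^\circ\in\mathcal O_\sigma$.

Use the first $N_1=\lceil0.99N\rceil$ rows of the class for training, and hold out the others. Let $W$ be the $D\times D$ matrix with zero diagonal and off-diagonal entries $N_1^{-1}\sum_{i\le N_1}\xi_{ij}\xi_{ij'}$. Call $S$ *decodable* if:

- (D1) every principal submatrix of $W$ of order at most $4\kappa K$ has operator norm at most $\lambda/1000$;
- (D2) with at most $\kappa K/8$ exceptions, $(W1_S)_j\ge0.99\lambda$ for $j\in S$ and $(W1_S)_j\le0.95\lambda$ for $j\notin S$.

Let $f$ equal 0 below $0.96$ and 1 above $0.98$, and be linear in between. Define $\Phi(v)_j=f((Wv)_j/\lambda)$. Let $\mathcal B(S)$ be the compact set of $v\in[0,1]^D$ that differ from $1_S$ in at most $\kappa K$ coordinates.

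**Lemma 4.** *If $S$ is decodable, $\Phi$ has a unique fixed point $\hat v(S)$ in $\mathcal B(S)$. It differs from $1_S$ in at most $\kappa K/4$ coordinates. If $S'$ is also decodable and $|S\triangle S'|\le\kappa K/2$, then $\hat v(S')=\hat v(S)$.*

*Proof.* Let $v\in\mathcal B(S)$. Fewer than $\kappa K/8$ coordinates of $W(v-1_S)$ can exceed $0.01\lambda$ in absolute value. Otherwise (D1) would give $0.01\sqrt{\kappa K/8}\le0.001\sqrt{\kappa K}$.

With (D2), it follows that $\Phi(v)$ differs from $1_S$ in at most $\kappa K/4$ coordinates. Using (D1) again, $\Phi$ is a contraction of $\mathcal B(S)$ with ratio $50/1000$ in Euclidean norm. For the last claim, note that $\hat v(S)$ is a fixed point lying in $\mathcal B(S')$. ∎

**Lemma 5.** *Let $(y,z,w)$ be generated under $\theta\in\mathcal O_\eta$, given the coarse labels. Each of the following fails with probability at most $Ce^{-cB}$.*

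1. *The coordinates of $\hat\theta(z,w)$ are within $\eta/4$ of those of $\theta$.*
2. *Redrawing $w$ given $(y,z,\theta)$ moves at most $\kappa K/2$ columns between the two clusters of class 1.*
3. *$S$ is decodable.*
4. *A certain statistic, depending only on $y$, the coarse labels and $\hat v(S)$, estimates the coordinates of $\theta$ within $\eta/8$.*

*Proof.* (1) This is Hoeffding's inequality, since $N$, $D$ and $NK\gamma^2=N\lambda$ are all at least $cB$.

(2) Given $z$, the columns are independent. In each of the $N$ rows, the means of $\xi$ in the two column clusters differ by at least $\gamma/2$. The probability that a column moves is at most the Hellinger affinity of its two possible laws, hence at most $\exp(-N\gamma^2/C_*)$. Since $N\gamma^2=5\Lambda/(2\lambda)$, this is at most $\kappa\sigma/4$ for small $\sigma$. A binomial tail bound concludes.

(3) Condition on $S$. We may assume $\big||S|-\sigma'D\big|\le\kappa K$.

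We use the following bound (Vershynin, 2012, Remark 5.40). For $N_1$ independent copies of a vector of $\mathbb R^p$ with bounded sub-Gaussian norm, the empirical second moment matrix deviates from its mean by at most
$$C_*\Big(\sqrt{(p+u)/N_1}+(p+u)/N_1\Big)$$
in operator norm, with probability at least $1-2e^{-u}$. It applies to any set of at most $2K$ columns, on which the mean of a row given $U_i$ has norm at most $C_*\sqrt\lambda$. Removing the diagonal at most doubles the deviation.

There are at most $e^{C_*\kappa K\Lambda}$ sets of at most $4\kappa K$ columns. On all of them, $W-E_\theta W$ has norm at most $C_*\sqrt\kappa\,\lambda$, and $E_\theta W$ has norm at most $8\kappa\lambda$. This gives (D1).

For $j\in S$, the mean of $(W1_S)_j$ is at least $0.995\lambda$. On $S$, the norm of $W-E_\theta W$ is at most $C_*\sqrt{K/N}$. So at most $C_*K/\Lambda\le\kappa K/16$ columns of $S$ violate (D2).

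For $j\notin S$, condition also on the $U_i$ and on the columns of $S$, and put $Z_i=\sum_{j'\in S}\xi_{ij'}$. The scores $(W1_S)_j=N_1^{-1}\sum_i\xi_{ij}Z_i$ are then independent. By the inequalities of Hoeffding and Bernstein, outside an event of probability $Ce^{-cN\lambda}$:

- their conditional mean is at most $C_*\eta\lambda\le0.01\lambda$;
- their conditional variance is at most $(1+C_*\eta+C_*\lambda)K/N_1$.

Each summand is bounded by $C_*K/N_1$. By Bernstein's inequality, a score exceeds $0.95\lambda$ with probability at most
$$\exp\Big(-\frac{0.94^2\lambda^2N_1}{2K(1+C_*\eta+C_*\lambda)}\Big)\le\sigma^{1.05},$$
because $0.94^2\times0.99\times1.25>1.09$. The expected number of such columns is at most $\sigma^{0.05}K\le\kappa K/32$. A binomial tail bound completes (D2).

(4) Let $\hat S=\{j:\hat v(S)_j>1/2\}$. Then $|\hat S|/K$ estimates $\sigma'/\sigma$ within $2\kappa$.

Divide $\hat S$, in index order, into three nearly equal sets $J_1,J_2,J_3$, and let $J_0$ be its complement in the class. For a held-out row, let $Y_h$ be the average of $\xi_{ij}/\gamma$ over $J_h$. Condition on $S$ and the training rows, which fixes these sets. Given $U_i$, the $Y_h$ are independent with variances at most $C_*/\lambda$. Up to errors $C_*\kappa$, the expectations of $Y_0,\ Y_1,\ Y_1Y_2,\ Y_0Y_1,\ Y_1Y_2Y_3$ are
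$$\chi_0,\quad\chi_1,\quad\chi_1^2+\phi_1^2,\quad\chi_0\chi_1+\phi_0\phi_1,\quad\chi_1^3+3\chi_1\phi_1^2+s(q)\phi_1^3 .$$
Their variances are at most $C_*\lambda^{-3}$.

Average each variable over groups of $\lceil C_*\kappa^{-2}\lambda^{-3}\rceil$ held-out rows, and take the median of the group averages. By the inequalities of Chebyshev and Hoeffding, the error is at most $\kappa$ except with probability $Ce^{-cN\lambda^3}$. The five displayed moments determine $\chi_0,\chi_1,\phi_1,\phi_0,q$ successively, through a map that is Lipschitz near their range. Taking $\kappa$ small compared with $\eta$ proves the claim. ∎

### C.3 End of the proof

Let $J$ be the law of $(y,z,w)$ when $\theta$ is drawn from the prior. A ball of radius $c/(nd)$ around $\theta^\circ$ has prior mass at least $n^{-C}$. On that ball, the complete likelihood is at least half its value at $\theta^\circ$. Hence
$$Q\le n^CJ. \tag{4}$$

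Start the sampler at the generating labels. Under $J$, each of
$$(\theta^t,y,z^t,w^t),\qquad(\theta^t,y,z^{t+1},w^t),\qquad(\theta^t,y,z^{t+1},w^{t+1})$$
has the joint law given by the prior and the model. So, by (4), the event that $\theta^t\in\mathcal O_\eta$ and a conclusion of Lemma 5 fails for one of these has $Q$-probability at most $n^Ce^{-cB}$. Moreover, if $\hat\theta(z^t,w^t)\in\mathcal O_{3\eta/4}$, the Beta tail bound gives $\theta^t\in\mathcal O_\eta$ except with probability $Ce^{-cB}$.

Let $T=n^{-C'}e^{cB}$, with $C'$ large. If $T<1$ the theorem is trivial. Otherwise, with $Q$-probability at least $1-n^{-2}$, none of these failures occurs up to time $T$, nor for the generating parameter $\theta^{-1}:=\theta^\circ$.

On this event, and as long as the coarse labels do not change, we prove by induction that
$$\theta^{t-1}\in\mathcal O_{\eta/2},\qquad S^t\text{ is decodable},\qquad\hat v(S^t)=\hat v(S^0).$$
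This holds at $t=0$. Assume it at time $t$.

- By Lemma 5(1), $\hat\theta(z^t,w^t)\in\mathcal O_{3\eta/4}$. Hence $\theta^t\in\mathcal O_\eta$.
- The statistic of Lemma 5(4) has the same value at times 0 and $t$. So the coordinates of $\theta^t$ are within $\eta/4$ of those of $\theta^\circ$, and $\theta^t\in\mathcal O_{\eta/2}$.
- By Lemma 5(2), Lemma 5(3) and Lemma 4, $S^{t+1}$ is decodable and has the same fixed point.

This closes the induction. In particular, the split row clusters keep at least $N/3$ elements and the split column clusters at least $K/2$. For small $\varepsilon$ they stay above the threshold.

Let $\mathcal S$ be the set of starts in $\mathcal A$ from which an exit by time $T$ with unchanged coarse labels has probability at most $1/n$. By Markov's inequality, with $Q$-probability tending to one,
$$Q(\mathcal S\mid y,z^*,w^*)\ge\tfrac12\qquad\text{and}\qquad J(y,z^*,w^*)\le nQ(y,z^*,w^*),$$
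where $J(y,z^*,w^*)$ refers to the coarse labels. With (4), these inequalities give $\mu(\mathcal S)\ge n^{-C}\mu(\mathcal A)$.

Lemma 3 transfers this property of the data to the true law. By Lemma 1, and after decreasing $c$ in $T$, a change of coarse labels by time $T\wedge\tau$ has probability at most $1/n$. ∎

## D Proof of Theorem 3

We work under $Q$ and start from the generating labels. The estimates on the data below hold with $Q$-probability tending to one. By Lemma 3, under the true law there is a start for which they hold, together with Lemma 1, with probability at least $1-\beta$.

The summaries $X_i$ of row class 1 are independent with density $(L_{u_0}+L_{-u_0})/2$ for some $u_0$. Here we put $\vartheta=|u_0|$. Then $\vartheta^2\asymp\lambda\to0$ and $n\vartheta^6\asymp B\to\infty$, so $n^{-1/2}=o(\vartheta^3)$.

In Steps 1 and 2, we hold $w$ and the coarse labels fixed. The state is then $(q,u)$, where $p_+=q$ and $x_\pm=P_NX+U_\pm(q)u$. Put
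$$e=u-u_0,\qquad V=\log\frac q{1-q}-\frac{|x_+|^2-|x_-|^2}4 .$$
Consider the region $\mathcal U=\{|V|\le1,\ |e|\le\vartheta^2,\ \frac14\le q\le\frac34\}$. Initially $V=o(1)$ and $e=o(\vartheta^2)$.

*Step 1: the EM update points inwards.* Let $\nu$ be $P_N$ minus the fitted law of $X$. Then $\nu(1)=0$ and $\nu(X)=0$. Expand the moments of the generating and fitted mixtures to third order in their centres. The empirical errors are $o(\vartheta^3)$. Uniformly on $\mathcal U$, every fixed moment of $\nu$ is therefore $O(\vartheta^3)$, and
$$\nu(X^{\otimes2})=-u_0\otimes e-e\otimes u_0+o(\vartheta^3),\qquad\nu(X^{\otimes3})=-s(q)\,u_0^{\otimes3}+o(\vartheta^3).$$

Let $G(x)=P_N(L_x/\bar L)=1+\nu(L_x/\bar L)$. Since $x$ is the mean parameter of an exponential family, the EM update is
$$\tilde p_k=p_kG(x_k),\qquad\tilde x_k=x_k+\Sigma(x_k)\nabla\log G(x_k).$$
Here $\Sigma(x)=\mathrm{Id}+O(|x|/\sqrt d)$ is the covariance of $X$ under $L_x$.

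For $x=O(\vartheta)$, expand $L_x/\bar L$ in $(x,x_+,x_-)$ to order 6, with remainder at most $C\vartheta^7e^{C|X|}$. A term of order $j$ contributes $O(\vartheta^{j+3})$ to $G$. Using $P_NX=o(\vartheta^3)$, we obtain
$$\log G=\text{constant}+G_1+G_2+G_3+O(\vartheta^7),$$
where the remainder has gradient $O(\vartheta^6)$. The $G_j$ are homogeneous polynomials of degree $j$:
$$\begin{aligned}
G_1(x)&=-\nu\big(H_1(x)H_2(u)\big)=\tfrac12s(q)\vartheta^4\langle x,u_0\rangle+o(\vartheta^5|x|),\\
G_2(x)&=\nu(H_2(x))=-\langle x,u_0\rangle\langle x,e\rangle+o(\vartheta^3|x|^2),\\
G_3(x)&=\nu(H_3(x))=-\tfrac16s(q)\langle x,u_0\rangle^3+o(\vartheta^3|x|^3).
\end{aligned}$$
It follows that $\tilde u=u+\nabla G_2(u)+O(\vartheta^5)$, and so
$$|\tilde e|\le(1-\vartheta^2)|e|+o(\vartheta^4). \tag{5}$$

The increment of $\log p_k-|x_k|^2/4$ is $\log G(x_k)-\frac12\langle x_k,\nabla\log G(x_k)\rangle+o(\vartheta^6)$. By Euler's identity $G_2$ cancels, leaving $(G_1-G_3)(x_k)/2$ and a term common to both clusters. Hence
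$$\tilde V-V=s(q)\,\vartheta^6\Big(\frac{U_+-U_-}4+\frac{U_+^3-U_-^3}{12}\Big)+o(\vartheta^6). \tag{6}$$
For $|V|\ge1/2$, this has the sign opposite to $V$ and size at least $c\vartheta^6$.

*Step 2: the simulation noise.* In SEM-Gibbs, the new cluster counts and sums of the $X_i$ are sums of independent terms whose means are those of the EM update. The state is a smooth function of them outside an event of probability $e^{-cn}$. Hence the state differs from its EM update by a sub-Gaussian error of scale $Cn^{-1/2}$ and mean $O(1/n)$.

Consider the three processes $V$, $-V$ and $|e|/\vartheta^2$ while the state is in $\mathcal U$. By (5) and (6), whenever one of them exceeds $1/2$, its increment has mean at most $-A$ and sub-Gaussian variance proxy $A'$, where
$$(A,A')=(c\vartheta^6,\ C/n)\quad\text{or}\quad\big(c\vartheta^2,\ C/(n\vartheta^4)\big).$$
In both cases $A/A'\ge cB$. Increments larger than $1/20$ have probability at most $e^{-cB}$.

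During an excursion above $1/2$, the exponential of $A/A'$ times the process is a supermartingale, as in Hajek (1982). So each excursion reaches 1 with probability at most $Ce^{-cB}$. The state therefore leaves $\mathcal U$ within $t$ iterations with probability at most $Cte^{-cB}$.

*Step 3: the column labels do not move.* The columns within a cluster $\ell$ are exchangeable. Hoeffding's inequality and a grid argument give, uniformly on $\mathcal U$ and over the columns $j$ with $w_j=\ell$,
$$\big|P_N\big[\psi_\pm\,(\xi_j-X_\ell/\sqrt{d_\ell})\big]\big|\le C\sqrt{(\log n)/n}=o(\gamma).$$
Also $\tilde x_\pm=x_\pm+o(\vartheta)$. So, for any fixed $c'>0$, the frequencies of column $j$ in the newly drawn clusters $\pm$ are within $c'\gamma$ of the current $\alpha_{\pm\ell}$, except with probability $Ce^{-cn\gamma^2}$.

In these two row clusters, the parameters of the two split column clusters differ by at least $c\gamma$. In the other row classes, both the column frequencies and the parameters are within $o(\gamma)$ of the truth. Near $\alpha^*$, the Kullback divergence is comparable to the squared distance. For small $c'$, the log-odds in favour of the current label of each column of class 1 is thus at least $cn\gamma^2\asymp\sqrt{n/d}$.

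Together with Lemma 1, this shows that SEM-Gibbs follows the recursion of Step 2, except with probability $e^{-cd}+e^{-c\sqrt{n/d}}$ per iteration. This proves the first claim.

For VEM and V-Bayes, the same log-odds bounds show by induction that wrong column labels and wrong coarse labels have weights at most $e^{-n^c}$. Each iteration is then the EM update up to a deterministic error $O(1/n)=o(\vartheta^6)$, which includes the effect of the prior. By (5) and (6), the state never leaves $\mathcal U$. ∎
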